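\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Exactly Trained Deep $Q$-Learning Is Unstable\\ on Generic Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic $Q$-learning for deterministic systems with continuous states and actions, where each regression step is solved to global optimality over two-layer ReLU networks with weight decay. We prove that this algorithm is unstable on an open and dense set of smooth systems with at least two states and two inputs. For each such system, each discount factor $\gamma>0$ and each $M$, there are $\mathcal{O}(M+1/\gamma)$ true transitions whose replay can make the value estimates grow exponentially. This holds whichever $M$ further separated transitions are used in each episode. Neither stability of the plant nor exact representability of the optimal $Q$-function prevents it, and in the representable case it can occur from zero and from random initial weights. The dependence on $\gamma$ is sharp. The largest discount factor for which the algorithm stays bounded on all batches of $T$ transitions is
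\[
\gamma^\star(T)=\Theta(1/T).
\]
For the evaluation of a linear controller on a linear system, in contrast, $\gamma^\star(T)$ is bounded away from zero.
\end{abstract}

\section{Introduction}

\subsection{Background}
Consider a system $x_{t+1}=f(x_t,u_t)$ with the discounted cost $\sum_{t\ge0}\gamma^tc(x_t,u_t)$. Its optimal $Q$-function solves
\[
Q^\star(x,u)=c(x,u)+\gamma\min_{u_+}Q^\star(f(x,u),u_+).
\]
Deep $Q$-learning evaluates the right-hand side on a batch of transitions, fits a neural network to the resulting labels, and repeats. When this fails, the usual explanations are that the network is too small, that training misses the global minimum, that the data cover too little, or that $\gamma$ is too close to one.

For two-layer ReLU networks with weight decay, the first two explanations can be removed. Training at unlimited width is a convex program, of polynomial size when the dimension is fixed \cite{pilanci}. Gattami \cite{gattami} proposed to solve this program in every episode, in order to obtain a convergent algorithm for stable nonlinear systems. This raises a basic question: on which systems is $Q$-learning with exact training safe? We show that for a generic multivariable system no discount factor makes it safe on all data, even among data that cover the whole state and action space.

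\subsection{Related Work}
The theorem in \cite{gattami} asserts convergence to within $\mathcal{O}(\rho)$ of the optimal parameters, where $\rho$ is the regularization parameter. Its batches are greedy trajectories, and its excitation hypothesis involves the trained weights themselves. We study the same training and averaging steps, with batches that may also contain replayed transitions. Gaur et al.\ \cite{gaur} use the convex formulation with a bound on the weights. As in the classical analysis \cite{munos}, their guarantee assumes a bounded approximation error and bounded ratios between occupancy densities.

Divergence of value iteration with function approximation is known from examples \cite{baird,boyan,tvr}. There are also examples with regularization \cite{manek} and with a neural network trained by gradient descent on incomplete data \cite{gulcehre}. In these examples the decision process or the features are chosen for the purpose. Here the plant is given and generic, the architecture is standard, and only the transitions are selected. On the positive side, averaging schemes converge on all data \cite{gordon}, and overparameterized linear models with target networks converge under a condition that limits extrapolation \cite{che}.

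The closest structural result is due to E and Wojtowytsch \cite{ew}. They show that two-layer ReLU networks of finite norm cannot have curved creases, and that only affine diffeomorphisms preserve this class. This suggests that a Bellman update can increase the norm. It does not describe the trained network away from the data, nor show that the increase repeats, and these are the main points of our proof. We borrow four tools: interpolation by thin slabs \cite{baum,bubeck}, localization of near-minimizers by a dual certificate \cite{candes}, the Radon representation of smooth functions \cite{ongie}, and the greedy spanner \cite{spanner}.

\begin{algorithm}[t]
\caption{Episodic $Q$-Learning with Exact Training}
\label{alg}
\begin{algorithmic}[1]
\STATE Input $\gamma\in(0,1)$, $\rho>0$, step sizes $\alpha_k\in(0,1]$, and a network $Q_0$
\FOR{episode $k=0,1,\dots$}
\STATE Receive a finite batch $S_k$ of pairs $z=(x,u)$, with the true values $c(z)$ and $f(z)$
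\STATE Set $y(z)=c(z)+\gamma V_k(f(z))$ for $z\in S_k$, where $V_k=V_{Q_k}$ is given by (\ref{backup})
\STATE Minimize (\ref{loss}) over all networks to obtain $\widehat Q_k$
\STATE Average $Q_k$ and $\widehat Q_k$ as in (\ref{average}) to obtain $Q_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Contributions}
We identify a local nonlinearity condition, the existence of a \emph{twisted state}, and show that it holds on an open and dense set of systems (Proposition \ref{generic}). Our main result, Theorem \ref{main}, constructs from one twisted state a fixed set of true transitions that makes Algorithm \ref{alg} diverge. It holds for every discount factor and every choice of minimizers, and it tolerates additional data that change from episode to episode. Corollary \ref{init} shows that no special initialization is needed when $Q^\star$ is a network whose value function has a corner at a twisted state.

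Theorem \ref{law} gives a matching stability result. Every Lipschitz system is safe for $\gamma$ below a constant times $1/T$, and a generic smooth system is no safer than that.

\subsection{Notation}
\begin{tabular}{ll}
$X,\ U$ & Compact convex subsets of $\R^n$, $\R^m$ with nonempty interior, $n,m\ge2$.\\
$Z,\ d$ & $Z=X\times U$ and $d=n+m$. Points of $Z$ are written $z=(x,u)$.\\
$|\cdot|$ & The Euclidean norm.\\
$(t)_+$ & $\max(t,0)$.\\
$\|W\|_\infty$ & The supremum of $|W|$ on its domain.\\
$\|W\|_{\rm Lip}$ & $\|W\|_\infty$ plus the Lipschitz constant of $W$.\\
unit affine & An affine function $z\mapsto w\cdot(1,z)$ with $|w|=1$.
\end{tabular}

\section{Instability of Episodic Learning with Convex Optimization}

A \emph{network} is a finite list of weights, with the function and norm
\[
Q(z)=\sum_i w_i'\,\big(w_i\cdot(1,z)\big)_+,\qquad \|Q\|=\sum_i|w_i'|\,|w_i|.
\]
Networks are added by joining their lists. The weight decay $\sum_i(|w_i|^2+|w_i'|^2)$ is at least $2\|Q\|$, with equality after rescaling each neuron. Training therefore minimizes
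\begin{equation}\label{loss}
J(Q)=\sum_{z\in S_k}\big(Q(z)-y(z)\big)^2+2\rho\|Q\|.
\end{equation}
This is the problem solved by the convex program of \cite{pilanci}. Our $\rho$ is the parameter $\rho_T$ of \cite{gattami}. A run has \emph{accuracy} $\eta$ if $J(\widehat Q_k)\le(1+\eta)\inf J$ in every episode, and is \emph{exact} if $\eta=0$.

The next iterate may be any network with
\begin{equation}\label{average}
Q_{k+1}=(1-\alpha_k)Q_k+\alpha_k\widehat Q_k\ \text{ on } S_k,\qquad
\|Q_{k+1}\|\le(1-\alpha_k)\|Q_k\|+\alpha_k\|\widehat Q_k\|.
\end{equation}
This covers replacing the network, averaging the two functions, and averaging the variables of the convex program on a fixed batch.

The backup $V_Q$ is one of
\begin{equation}\label{backup}
V_Q(x)=\min_{u\in U}Q(x,u),\qquad V_Q(x)=Q(x,\pi(x)),\qquad V_Q(x)=\int_UQ(x,u)\pi(u|x)\,du,
\end{equation}
where $\pi$ is a Lipschitz controller or a smooth policy density. The first, greedy, backup gives $Q$-learning, and the other two give policy evaluation. All three satisfy
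\begin{equation}\label{axioms}
\|V_Q-V_{Q'}\|_\infty\le\|Q-Q'\|_\infty,\qquad V_{Q+G}=V_Q+G,\qquad\|V_Q\|_{\rm Lip}\le C\|Q\|,
\end{equation}
where $G$ is any network that depends on $x$ alone.

Call a function $g$ \emph{regular with cost $C$} if on every finite subset of $Z$ it agrees with a network of norm at most $C$. Networks are regular, and so are smooth functions (Lemma \ref{bump}). Unless stated otherwise, $f:\R^d\to\R^n$ is smooth, $f(Z)\subset X$, and
\begin{equation}\label{cost}
c(z)=c_0(z)+\psi(f(z)),
\end{equation}
where $c_0$ is regular and $\psi$ is Lipschitz. For a smooth cost we may take $\psi=0$. If $Q^\star$ is a network, then (\ref{cost}) holds with $c_0=Q^\star$ and $\psi=-\gamma V^\star$, where $V^\star(x)=\min_uQ^\star(x,u)$.

Given a state $x^\circ$ and a vector $a\in\R^n\setminus\{0\}$, put $\ell_a(z)=a\cdot(x-x^\circ)$ and $H_a=\{\ell_a=0\}\subset\R^d$.

\begin{definition}\label{twist}
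An interior point $x^\circ$ of $X$ is a \emph{twisted state} if there are $a\neq0$ and a smooth arc $\xi(\tau)$ in the interior of $Z$, defined near $\tau=0$, such that
\begin{enumerate}
\item[(i)] $f(\xi(\tau))=x^\circ$ and $\ell_a(\xi(\tau))=0$ for all $\tau$;
\item[(ii)] $\xi'(0),\xi''(0),\dots,\xi^{(d-1)}(0)$ are linearly independent;
\item[(iii)] the derivative of $(f,\ell_a):\R^d\to\R^{n+1}$ at $\xi(0)$ is onto.
\end{enumerate}
\end{definition}

In words, the pairs in $H_a$ that lead to $x^\circ$ bend enough to span $H_a$.

\begin{proposition}\label{generic}
Consider the smooth systems that map $Z$ into the interior of $X$, with the $C^\infty$ topology on $Z$. For each interior point $z$ of $Z$, the systems for which $f(z)$ is twisted form an open and dense set. The twisted states of any one system form an open set.
\end{proposition}

Fix a twisted state $x^\circ$ and scale $a$ so that $\ell_a$ is unit affine. Fix $e\in\R^n$ with $a\cdot e=1$. For a function $W$ on $X$ and small $h>0$, define
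\[
D_h(W)=\frac1h\Big(W(x^\circ)-\tfrac12W(x^\circ+he)-\tfrac12W(x^\circ-he)\Big).
\]
This measures the change in the slope of $W$ at $x^\circ$.

\begin{theorem}\label{main}
There are constants $C,\eta>0$, depending only on the system, the cost, the backup and the choices just made, with the following property. Let $\gamma\in(0,1)$, $M\ge1$, $r>0$, $\lambda\ge1$, $\alpha\in(0,1]$ and $\varepsilon\in(0,1/24]$. For every sufficiently small $h>0$ there are a number $\rho_0>0$ and a set $S^+\subset Z$ with
\[
|S^+|\le\frac C\varepsilon\Big(M+\frac{\lambda}{\alpha\gamma}\Big)
\]
such that the following holds.

Suppose that each batch $S_k$ consists of $S^+$ and at most $M$ other points at mutual distances at least $r$, all with arbitrary positive multiplicities. Suppose that $\alpha_0\ge\alpha$, and that $s_0=D_h(\psi+\gamma V_0)$ satisfies
\begin{equation}\label{seed}
|s_0|\ge\varepsilon\,(1+\gamma\|Q_0\|),\qquad\rho\le\rho_0|s_0|.
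\end{equation}
Then every run of Algorithm \ref{alg} with accuracy $\eta$ satisfies
\[
\|V_k\|_\infty\ \ge\ \frac{h|s_0|}{4}\prod_{i=1}^{k-1}(1+\lambda\alpha_i),\qquad k\ge1.
\]
The same is true if each point of $S^+$ is moved once, by at most $h^2$.
\end{theorem}

The proof is in Section \ref{secmain}. The values grow exponentially for constant steps, at least like $k^\lambda$ for $\alpha_k=1/(k+1)$, and tend to infinity whenever $\sum_k\alpha_k=\infty$. For every $\rho>0$, condition (\ref{seed}) holds for the single neuron $Q_0=\omega(\ell_a)_+$ with $\omega$ large, since $D_h((\ell_a)_+)=-1/2$.

For small $\rho$, ordinary initial networks also diverge. Say that a Lipschitz function $W$ has a \emph{corner} at $x^\circ$ if $\limsup_{h\to0}|D_h(W)|>0$ for some direction $e\in\R^n$. Fix $\gamma$, $M$, $r$ and step sizes with $\sum_k\alpha_k=\infty$. Say that $S^+$ \emph{destabilizes} $Q_0$ if, for all sufficiently small $\rho$, every exact run from $Q_0$ with batches as in Theorem \ref{main} has $\|V_k\|_\infty\to\infty$.

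\begin{corollary}\label{init}
Let $x^\circ$ be a twisted state.
\begin{enumerate}
\item[(a)] If $\psi+\gamma V_0$ has a corner at $x^\circ$, then some finite set destabilizes $Q_0$. Every $Q_0$ satisfies this hypothesis after the addition of at most one arbitrarily small neuron.
\item[(b)] Use the greedy backup and suppose that $\psi$ has a corner at $x^\circ$. This is the case if $Q^\star$ is a network and $V^\star$ has a corner at $x^\circ$. Let $p>0$, and let $Q_0$ be a random network of fixed width whose weights have a joint density. Then one deterministic finite set destabilizes the zero network, and destabilizes $Q_0$ with probability at least $1-p$.
\end{enumerate}
\end{corollary}

Call $\gamma$ \emph{safe for $T$} if $\sup_k\|Q_k\|_\infty<\infty$ for every exact run on every fixed batch of at most $T$ transitions, for all $\rho$, all step sizes and all $Q_0$. Let $\gamma^\star(T)$ be the largest number in $[0,1]$ such that all smaller discount factors are safe for $T$.

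\begin{theorem}\label{law}
If $f$ and $c$ are merely Lipschitz, then $\gamma^\star(T)\ge1/(CT)$. If the system has a twisted state, then also $\gamma^\star(T)\le C/T$. The constants do not depend on $T$.
\end{theorem}

For policy evaluation, the decay of $\gamma^\star$ needs both the nonlinearity of the plant and the particular regularizer.

\begin{proposition}\label{safe}
\begin{enumerate}
\item[(a)] Let $f$ and the controller $\pi$ be affine, and let $c$ be regular. Define the matrix $\Phi$ by $\Phi(1,z)=(1,f(z),\pi(f(z)))$. For the second backup in (\ref{backup}), $\gamma^\star(T)\ge1/\|\Phi\|_2$ for all $T$.
\item[(b)] Let the derivative of $f$ have rank $n$ throughout $Z$, and use the third backup. Replace network training by kernel ridge regression in the Sobolev space $H^p(Z)$, with an integer $p>d/2$, and average the functions. There is $\gamma_0>0$ such that the iteration converges on every fixed batch whenever $\gamma<\gamma_0$ and $\sum_k\alpha_k=\infty$.
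\end{enumerate}
\end{proposition}

\begin{remark}
The set $S^+$ does not depend on the other points in the batches. They may form an arbitrarily fine grid of $Z$, with $M$ and $r$ chosen accordingly. They may also be the greedy trajectory of the current episode, as in \cite{gattami}, once near-duplicates are dropped. By repeating them, one can make $S^+$ an arbitrarily small fraction of each batch. Thus stability of the plant, representability of $Q^\star$, dense data and a small discount factor do not together imply convergence.
\end{remark}

\begin{remark}
The set $S^+$ is designed, and it contains points that are close to each other. The divergent configurations have nonempty interior, but we do not claim that independent uniform sampling is likely to produce one. Algorithms that clip the labels or constrain the weights are outside the scope of the theorem.
\end{remark}

\section{An Example}
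Let $X=U=[-1,1]^2$ and $0<\beta\le1/8$, and consider
\[
f(x,u)=\tfrac14(x+u)+\beta\begin{pmatrix}x_1^2\\x_1^3\end{pmatrix}.
\]
This system maps $Z$ into $X$ and is a contraction in $x$ with factor less than $3/4$. The origin is twisted. Indeed, take $a=(0,1)$ and
\[
\xi(\tau)=\big(\tau,\ 0,\ -\tau-4\beta\tau^2,\ -4\beta\tau^3\big).
\]
The first three derivatives at $0$ are $(1,0,-1,0)$, $(0,0,-8\beta,0)$ and $(0,0,0,-24\beta)$, and (iii) holds because $\partial f/\partial u$ is invertible.

Write $|\cdot|_1$ for the $\ell_1$-norm, and take the cost
\[
c(x,u)=|x|_1+|u|_1-\gamma|f(x,u)|_1\ \ge\ \tfrac12\big(|x|_1+|u|_1\big).
\]
The Bellman equation is solved by $Q^\star=|x|_1+|u|_1$, a network with eight neurons, and the optimal control is $u=0$. The value function $V^\star=|x|_1$ has a corner at the origin. By Corollary \ref{init}(b), for every $\gamma\in(0,1)$ there is an arbitrarily dense batch on which Algorithm \ref{alg} diverges from $Q_0=0$ for all sufficiently small $\rho$.

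Next take a quadratic cost and evaluate the controller $u=0$. If $\beta=0$, then $\|\Phi\|_2=1$, so $\gamma^\star(T)=1$ for all $T$. For any $\beta>0$, however small, $\gamma^\star(T)=\Theta(1/T)$.

\section{Proof of Theorem \ref{main}}\label{secmain}

We place data near $N$ hyperplanes that all contain $\{x^\circ\}\times U$. Every one of these data points leads to one of the three states $x^\circ$, $x^\circ\pm he$. A change of slope $s$ at $x^\circ$ then appears in the labels as $N$ thin ridges, plus a remainder whose cost does not grow with $N$. A dual certificate forces every near-optimal network to extend the ridges along the hyperplanes. They meet above $x^\circ$, where they produce a change of slope of about $Ns$, and the process repeats.

In this section, constants $C$, $C_0$, $C_1$, $C_2$ depend only on the objects named in the first sentence of the theorem. In particular, they do not depend on $N$ or $h$. The number $h$ is chosen last, and is small in terms of $N$ and $r$.

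\subsection{Two Interpolation Bounds}

\begin{lemma}\label{bump}
Let $\varphi\in C_c^\infty(\R^d)$, $p\in\R^d$ and $0<t\le1$. Then $\varphi((z-p)/t)$ is regular with cost $C_\varphi(1+|p|)/t$. In particular, smooth functions are regular.
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives $\varphi(z)=\int_{|\theta|=1}G_\theta(\theta\cdot z)\,d\theta$, where
\[
G_\theta(b)=c_d\int_\R\hat\varphi(\nu\theta)\,|\nu|^{d-1}\exp(i\nu b)\,d\nu .
\]
Both $G_\theta$ and $G_\theta'$ vanish at infinity. Three integrations by parts give $|G_\theta''(b)|\le C_\varphi(1+|b|)^{-3}$. Hence $G_\theta(v)=\int(v-b)_+G''_\theta(b)\,db$, and
\[
\varphi\Big(\frac{z-p}t\Big)=\frac1t\iint(\theta\cdot z-\theta\cdot p-tb)_+\,G_\theta''(b)\,db\,d\theta .
\]
After normalization, this is a mixture of neurons $\pm g_+$, with $g$ unit affine, of total mass at most $C_\varphi(1+|p|)/t$. On a finite set, the value vectors of these neurons form a compact set. By Carath\'eodory's theorem, the mixture can be replaced there by a finite one of the same mass.
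\end{proof}

\begin{lemma}\label{lip}
Let $S\subset Z$ be finite. Suppose that $y:S\to\R$ has $\|y\|_{\rm Lip}\le B$ and is nonzero at no more than $M$ points, where $M\ge1$. Then $y$ agrees on $S$ with a network of norm at most $CMB$, where $C$ depends only on $Z$.
\end{lemma}

\begin{proof}
We first build the greedy spanner of $S$. Go through the pairs $p,q$ in order of increasing distance, and add the edge $pq$ unless a path of length at most $2|p-q|$ already joins them. In the end every pair is joined by such a path.

Suppose that edges $pq'$ and $pq$ were added in this order, and that their unit directions from $p$ differ by at most $1/2$. Then $|q-q'|\le|q-p|-\frac12|q'-p|$. So the pair $q,q'$ was treated before $p,q$, and there was already a path from $p$ through $q'$ to $q$ of length at most $2|q-p|$. This is a contradiction. The directions at a vertex are therefore $1/2$-separated, and every degree is at most $5^d$. Call an edge \emph{marked} if $y$ is nonzero at one of its ends. There are at most $5^dM$ marked edges.

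Choose $\chi\in C_c^\infty(\R^d)$ with $\sum_{\nu\in\mathbb Z^d}\chi(z-\nu)=1$, and put $\chi_{j\nu}(z)=\chi(2^jz-\nu)$ for $j\ge0$. Keep only those $\chi_{j\nu}$ that are nonzero at some point of $S$, and choose such a point $p_{j\nu}$. Let $y_j=\sum_\nu y(p_{j\nu})\chi_{j\nu}$. Then $y_j=y$ on $S$ for large $j$, and $y_0$ has cost at most $CB$ by Lemma \ref{bump}. On $S$,
\[
y_{j+1}-y_j=\sum_{\nu,\nu'}\big(y(p_{j+1,\nu'})-y(p_{j\nu})\big)\,\chi_{j\nu}\,\chi_{j+1,\nu'} .
\]
Each nonzero product is a translate of one of finitely many fixed functions, rescaled to size $2^{-j}$. It has cost at most $C2^j$. The two points in its coefficient are joined by a path of length at most $C2^{-j}$, and the absolute value of the coefficient is at most $B$ times the total length of the marked edges on that path.

An edge of length $l$ occurs at level $j$ only if $l\le C2^{-j}$. It then occurs in at most $C$ terms, since $2^{-j}\nu$ must lie within $C2^{-j}$ of it. Each marked edge thus accounts for a cost of at most $CBl\sum_{2^j\le C/l}2^j\le CB$. Summing over the marked edges proves the lemma.
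\end{proof}

\subsection{The Transitions}
Put $\sigma=1/60$.

\begin{lemma}\label{anchors}
There are constants $R,K\ge1$ and an integer $L\ge8dR$ with the following property. For every $N$ there are unit affine functions $\ell_j=\ell_{a_j}$ with $|a_j\cdot e-1|\le\sigma$ and distinct zero sets $H_j$, for $j=1,\dots,N$, and distinct interior points $z_{ij}\in H_j\cap f^{-1}(x^\circ)$ of $Z$, for $i=1,\dots,L$, called \emph{anchors}, such that:
\begin{enumerate}
\item[(a)] the derivative of $(f,\ell_j)$ at $z_{ij}$ has a right inverse $\Gamma_{ij}$ for which the vectors $v_{ij}^t=\Gamma_{ij}(e,t)$, $t=1,2$, have length at most $R$;
\item[(b)] $z_{ij}\notin H_{j'}$ for $j'\ne j$, and a hyperplane other than $H_1,\dots,H_N$ contains at most $d$ anchors;
\item[(c)] an affine function bounded by $1$ in absolute value at $d$ anchors of $H_j$ is bounded by $K$ on $\Pi_jZ$, where $\Pi_j$ is the orthogonal projection onto $H_j$.
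\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma$ be a right inverse of the derivative in Definition \ref{twist}(iii). For $(\tau,b)$ near $(0,a)$, the implicit function theorem gives a smooth solution $v(\tau,b)$ of
\begin{equation}\label{ift}
(f,\ell_b)\big(\xi(\tau)+\Gamma v\big)=(x^\circ,0)
\end{equation}
with $v(\tau,a)=0$. Put $\xi_b(\tau)=\xi(\tau)+\Gamma v(\tau,b)$. Restrict $\tau$ and $b$ to small neighborhoods of $0$ and $a$. Then the derivatives of $(f,\ell_b)$ along these arcs have uniformly bounded right inverses, which fixes $R$. Moreover, $\xi_b'(\tau_1),\dots,\xi_b^{(d-1)}(\tau_{d-1})$ form a basis of the directions of $H_b$ for all $\tau_1,\dots,\tau_{d-1}$.

If an affine function vanishes on $\xi_b$ at $d$ parameter values, then by Rolle's theorem its linear part annihilates such a basis, so it vanishes on $H_b$. Consequently any $d$ points of $\xi_b$ affinely span $H_b$, and an affine subspace that does not contain $H_b$ meets $\xi_b$ in fewer than $d$ points.

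Fix $L\ge8dR$ and distinct parameters $\tau_1,\dots,\tau_L$. By continuity of barycentric coordinates, there is one $K$ such that (c) holds for the points $\xi_b(\tau_i')$ whenever $b$ is close to $a$ and each $\tau_i'$ is close to $\tau_i$. Since $n\ge2$, we can choose $N$ pairwise nonparallel vectors $a_j$ that close to $a$, with $\ell_{a_j}$ unit affine and $|a_j\cdot e-1|\le\sigma$.

Now choose the anchors one at a time, with $z_{ij}$ on $\xi_{a_j}$ at a parameter close to $\tau_i$. Avoid every $H_{j'}$ with $j'\neq j$, and every affine hull of earlier anchors that does not contain $H_j$. This excludes finitely many parameters. A hyperplane other than $H_1,\dots,H_N$ contains no $H_j$, so each anchor on it lies outside the affine hull of the earlier anchors on it. There are thus at most $d$ of them.
\end{proof}

By (\ref{axioms}) there is $C_0$ with $|D_h(V_Q)|\le C_0\|Q\|$ for all $Q$ and $h$. Define
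\[
\mu=\frac{\sigma}{2KL},\qquad\delta=\frac{\mu}{60(C_0+2)},\qquad\eta=\frac\delta{20}.
\]
None of these numbers depends on $N$.

Apply the inverse function theorem to $(f,\ell_j)$ on $z_{ij}+\operatorname{range}\Gamma_{ij}$. For small $h$ and $t\in\{0,\pm1,\pm2\}$, it gives a point $\bar z_{ij}^{\,t}$ near $z_{ij}$ with
\begin{equation}\label{nominal}
f(\bar z_{ij}^{\,t})=x^\circ+\operatorname{sign}(t)\,he,\qquad\ell_j(\bar z_{ij}^{\,t})=th,
\end{equation}
where $\operatorname{sign}(0)=0$. Let $z_{ij}^t$ be any point within $h^2$ of $\bar z^{\,t}_{ij}$, and let $S^+$ be the set of these $5LN$ points. For fixed $N$,
\begin{equation}\label{expand}
z_{ij}^0=z_{ij}+O(h^2),\qquad z_{ij}^{\pm t}=z_{ij}\pm hv_{ij}^t+O(h^2),\quad t=1,2 .
\end{equation}
Define linear functionals, which depend only on values on $S^+$, by
\[
A_t(Q)=\frac1{Lh}\sum_{i,j}\Big(Q(z_{ij}^0)-\tfrac12Q(z_{ij}^t)-\tfrac12Q(z_{ij}^{-t})\Big),\quad t=1,2,\qquad\Lambda=6A_1-2A_2 .
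\]

\subsection{The Dual Certificate}

\begin{lemma}\label{rigid}
Fix $N$. For all sufficiently small $h$, every unit affine $g$ satisfies the following.
\begin{enumerate}
\item[(a)] $|A_1(g_+)|\le2$, $|A_2(g_+)|\le2$ and $|\Lambda(g_+)|\le1+\delta$.
\item[(b)] If $|\Lambda(g_+)|\ge1-\mu$, then there is an affine function $\tilde g$ of $x$ alone with
\[
\sup_Z|g-\tilde g|\le\sigma h,\qquad|D_h(\tilde g_+)-A_1(g_+)|\le\sigma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For real $p$ and $q$,
\begin{equation}\label{tent}
p_+-\tfrac12(p+q)_+-\tfrac12(p-q)_+=-\tfrac12(|q|-|p|)_+ .
\end{equation}
Together with (\ref{expand}), this gives, uniformly in $g$,
\begin{equation}\label{At}
A_t(g_+)=-\frac1{2L}\sum_{i,j}\Big(|\nabla g\cdot v_{ij}^t|-\frac{|g(z_{ij})|}h\Big)_++O(h).
\end{equation}
Suppose that the lemma fails for functions $g_h$ along a sequence $h\to0$. Pass to a subsequence on which $g_h$ converges to a unit affine $g$. An anchor at which $g\ne0$ eventually contributes nothing to the sum in (\ref{At}).

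If $g$ is none of the functions $\pm\ell_j$, then at most $d$ anchors contribute, by Lemma \ref{anchors}(b). Hence $\limsup|A_t((g_h)_+)|\le dR/(2L)\le1/16$ and $\limsup|\Lambda((g_h)_+)|\le1/2$. So eventually (a) holds and (b) is vacuous, which is a contradiction.

Now let $g=\pm\ell_j$. Only the anchors of $H_j$ contribute, and $|\nabla g_h\cdot v_{ij}^t|\to t$. On a further subsequence, $g_h(z_{ij})/h\to b_i\in[-\infty,\infty]$ for each $i$. Then
\[
A_t((g_h)_+)\to-\frac1{2L}\sum_i(t-|b_i|)_+,\qquad\Lambda((g_h)_+)\to\frac1L\sum_i\phi(b_i),
\]
where
\[
\phi(b)=(2-|b|)_+-3(1-|b|)_+=
\begin{cases}2|b|-1,&|b|\le1,\\2-|b|,&1\le|b|\le2,\\0,&|b|\ge2.\end{cases}
\]
Since $|\phi|\le1$, part (a) eventually holds. So it is (b) that fails, and the average of the $\phi(b_i)$ is within $\mu$ of $1$ or of $-1$. Every $\phi(b_i)$ is then within $L\mu$ of that same value. It follows that there is $b\in\{0,1,-1\}$ with
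\[
\big||b_i|-|b|\big|\le L\mu\ \text{ for all }i,\qquad|b_i-b|\le L\mu\ \text{ for at least }L/2\ge d\text{ indices }i .
\]
Write $g_h(z)=g_h(\Pi_jz)+\kappa_h\ell_j(z)$, where $|\kappa_h|\to1$, and put $\tilde g_h=bh+\kappa_h\ell_j$. By Lemma \ref{anchors}(c), eventually
\[
\sup_Z|g_h-\tilde g_h|=\sup_{\Pi_jZ}|g_h-bh|\le2KL\mu h=\sigma h .
\]
By (\ref{tent}), $D_h((\tilde g_h)_+)$ tends to $-\frac12(a_j\cdot e-|b|)_+$, which is within $\sigma/2$ of $-\frac12(1-|b|)_+$. The limit of $A_1((g_h)_+)$ is within $L\mu/2\le\sigma/4$ of the latter number. So (b) eventually holds as well, which is a contradiction.
\end{proof}

For a network $Q$ and a real number $q$, define
\[
\Delta(Q,q)=\max\big\{\|Q\|-4|q|,\ |A_1(Q)-q|,\ |A_2(Q)-q|\big\}.
\]
This quantity involves only the norm of $Q$ and its values on $S^+$. The next lemma shows that it nevertheless controls $V_Q$ at the next states.

\begin{lemma}\label{read}
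If $\Delta(Q,q)\le\delta|q|$, then $|D_h(V_Q)-q|\le|q|/2$.
\end{lemma}

\begin{proof}
Write $Q=\sum_p\omega_p(g_p)_+$ with unit affine $g_p$, so that $\sum_p|\omega_p|=\|Q\|\le(4+\delta)|q|\le5|q|$. Let $E$ consist of the neurons with $|\Lambda((g_p)_+)|<1-\mu$. By Lemma \ref{rigid}(a),
\[
(4-8\delta)|q|\le|\Lambda(Q)|\le(1+\delta)\|Q\|-\mu\|E\|\le(4+6\delta)|q|-\mu\|E\| .
\]
Thus $\|E\|\le14\delta|q|/\mu$.

In the remaining neurons, replace $g_p$ by the function $\tilde g_p$ of Lemma \ref{rigid}(b). The resulting network $G$ depends on $x$ alone, and
\[
\|Q-G-E\|_\infty\le5\sigma h|q|,\qquad|D_h(G)-A_1(Q)+A_1(E)|\le5\sigma|q| .
\]
By (\ref{axioms}), $\|V_Q-G-V_E\|_\infty\le5\sigma h|q|$, so $|D_h(V_Q-G-V_E)|\le10\sigma|q|$. Also $|D_h(V_E)|\le C_0\|E\|$ and $|A_1(E)|\le2\|E\|$. Altogether,
\[
|D_h(V_Q)-q|\le15\sigma|q|+(C_0+2)\|E\|+\delta|q|\le\Big(\frac{15}{60}+\frac{14}{60}+\frac1{60}\Big)|q| .\qedhere
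\]
\end{proof}

\subsection{One Episode}
Let $W=\psi+\gamma V_k$, $s_k=D_h(W)$ and $B_k=1+\gamma\|Q_k\|$. Then $\|W\|_{\rm Lip}\le CB_k$ and $|s_k|\le CB_k$. Introduce the network
\[
P=\sum_{j=1}^N\Big((\ell_j+h)_+-2(\ell_j)_++(\ell_j-h)_+\Big)=\sum_{j=1}^N(h-|\ell_j|)_+ .
\]
We take $h$ so small that $Nh\le\min(1,r)$ and $h\le\delta/40$. By Lemma \ref{anchors}(b), each anchor $z_{ij}$ has a fixed neighborhood on which, for small $h$, only the $j$th term of the last sum can be nonzero. There $P$ is $1$-Lipschitz. By (\ref{nominal}), $P(\bar z^{\,0}_{ij})=h$ and $P(\bar z_{ij}^{\,t})=0$ for $t\neq0$. Therefore
\begin{equation}\label{P}
0\le P\le Nh,\qquad\|P\|\le(4+2h)N,\qquad|A_t(P)-N|\le2Nh .
\end{equation}

\begin{lemma}\label{labels}
The labels of episode $k$ agree on $S_k$ with $s_kP+G$, for a network $G$ with $\|G\|\le C_1MB_k$.
\end{lemma}

\begin{proof}
First, $P$ is $1$-Lipschitz on $S_k$. For two points at distance at least $Nh$, this follows from (\ref{P}). Of two distinct points that are closer, one belongs to $S^+$. Both then lie in the neighborhood of an anchor described above.

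Define $m_0$ and $m_1$ by $W(x^\circ\pm he)=m_0\pm m_1h$, so that $|m_0|,|m_1|\le CB_k$. Put
\[
F=W\circ f-s_kP-m_0-m_1\,a\cdot(f-x^\circ).
\]
The restriction of $F$ to $S_k$ has $\|F\|_{\rm Lip}\le CB_k$. Since $a\cdot e=1$ and $W(x^\circ)=m_0+s_kh$, equation (\ref{nominal}) shows that $F$ vanishes at every $\bar z_{ij}^{\,t}$. Hence $|F|\le CB_kh^2$ on $S^+$.

For small $h$, the points of $S^+$ are at least $h/2$ apart. The restriction of $F$ to $S^+$ thus has $\|F\|_{\rm Lip}\le CB_kh$. By Lemma \ref{lip}, it agrees there with a network $E_1$ of norm at most $CLNhB_k\le CB_k$. On $S_k$, the difference $F-E_1$ is nonzero at no more than $M$ points and has $\|F-E_1\|_{\rm Lip}\le CB_k$. By Lemma \ref{lip} again, it agrees with a network $E_2$ of norm at most $CMB_k$. So on $S_k$,
\[
y=c_0+W\circ f=s_kP+\big(c_0+m_0+m_1\,a\cdot(f-x^\circ)\big)+E_1+E_2 .
\]
The functions $c_0$, $1$ and $a\cdot(f-x^\circ)$ are fixed and regular, so the term in parentheses has cost at most $CB_k$.
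\end{proof}

From now on, let
\[
N\ge\frac{20C_1M}{\delta\varepsilon},\qquad\rho_0=\frac{\delta^2h^2}{640N}.
\]

\begin{lemma}\label{train}
If $|s_k|\ge\varepsilon B_k$ and $\rho\le\rho_0|s_k|$, then $\Delta(\widehat Q_k,Ns_k)\le\frac\delta2N|s_k|$.
\end{lemma}

\begin{proof}
Put $q=Ns_k$, and let $Y=s_kP+G$ be the network of Lemma \ref{labels}. Then $\|G\|\le\delta|q|/20$. By (\ref{P}) and Lemma \ref{rigid}(a),
\[
\|Y\|\le(4+\delta/10)|q|,\qquad|A_t(Y)-q|\le\delta|q|/4 .
\]
Since $Y$ fits the labels exactly,
\[
J(\widehat Q_k)\le(1+\eta)\,2\rho\|Y\|\le2\rho\,(4+\delta/2)|q| .
\]
It follows that $\|\widehat Q_k\|\le(4+\delta/2)|q|$. It also follows that on $S_k$
\[
|\widehat Q_k-Y|\le\sqrt{10\rho|q|}\le\frac{\delta h|q|}{8N}.
\]
The coefficients of $A_t$ have absolute values summing to $2N/h$. Hence $|A_t(\widehat Q_k)-A_t(Y)|\le\delta|q|/4$, and the lemma follows.
\end{proof}

\subsection{Iteration}
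Let $C_\psi$ be a bound for $|D_h(\psi)|$ that is independent of $h$. Choose
\[
N=\Big\lceil\frac{C_2}\varepsilon\Big(M+\frac\lambda{\alpha\gamma}\Big)\Big\rceil ,
\]
where $C_2$ is so large that $N\ge20C_1M/(\delta\varepsilon)$ and
\begin{equation}\label{N}
\alpha\gamma\varepsilon N\ge\max(4/\delta,\,4C_\psi),\qquad\alpha\gamma N\ge4(1+\lambda).
\end{equation}
Then $|S^+|=5LN$ has the stated size. Define
\[
q_0=0,\qquad q_{k+1}=(1-\alpha_k)q_k+\alpha_kNs_k .
\]
Whenever $q_ks_k\ge0$, the update (\ref{average}) gives
\begin{equation}\label{convex}
\Delta(Q_{k+1},q_{k+1})\le(1-\alpha_k)\Delta(Q_k,q_k)+\alpha_k\Delta(\widehat Q_k,Ns_k).
\end{equation}
We claim that for all $k\ge1$,
\begin{equation}\label{inv}
\Delta(Q_k,q_k)\le\delta|q_k|,\qquad|q_k|\ge|q_1|\prod_{i=1}^{k-1}(1+\lambda\alpha_i).
\end{equation}

For $k=1$ we have $|q_1|=\alpha_0N|s_0|$. By Lemma \ref{rigid}(a), (\ref{seed}) and (\ref{N}),
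\[
\Delta(Q_0,0)\le2\|Q_0\|\le\frac{2|s_0|}{\varepsilon\gamma}\le\frac\delta2|q_1| .
\]
Lemma \ref{train} and (\ref{convex}) now give $\Delta(Q_1,q_1)\le\delta|q_1|$.

Suppose that (\ref{inv}) holds for $k$. Since $|s_0|\ge\varepsilon$, condition (\ref{N}) gives
\[
\gamma|q_k|\ge\gamma|q_1|\ge\max(1,\,4C_\psi,\,4|s_0|).
\]
By Lemma \ref{read},
\[
|s_k-\gamma q_k|\le C_\psi+\tfrac12\gamma|q_k|\le\tfrac34\gamma|q_k| .
\]
So $s_k$ has the sign of $q_k$, and $|s_k|\ge\gamma|q_k|/4\ge|s_0|$. Moreover,
\[
B_k\le1+5\gamma|q_k|\le6\gamma|q_k|\le24|s_k| .
\]
Both hypotheses of Lemma \ref{train} therefore hold, and (\ref{convex}) gives $\Delta(Q_{k+1},q_{k+1})\le\delta|q_{k+1}|$. Finally,
\[
|q_{k+1}|\ge\Big(1-\alpha_k+\alpha_k\frac{\gamma N}4\Big)|q_k|\ge(1+\lambda\alpha_k)|q_k| .
\]
This proves (\ref{inv}). By Lemma \ref{read} once more,
\[
\|V_k\|_\infty\ge\frac h2|D_h(V_k)|\ge\frac h4|q_k| .
\]
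Since $|q_1|\ge|s_0|$, the theorem follows. \qed

\section{Proofs of the Remaining Results}

\begin{proof}[Proof of Proposition \ref{generic}]
In (\ref{ift}), keep $b=a$ and treat $f\in C^d(Z)$ and $x^\circ$ as parameters. The implicit function theorem gives an arc for all nearby $(f,x^\circ)$, and its first $d-1$ derivatives depend continuously on these parameters. So (i)--(iii) persist, which proves both statements about openness.

For density, let $z=(x,u)$ and $x^\circ=f(z)$. Since $n\ge2$, there is $a\ne0$ with $a\cdot(x-x^\circ)=0$. Adding to $f$ a small affine map that vanishes at $z$, we may assume that (iii) holds at $z$. Near $z$, the set $H_a\cap f^{-1}(x^\circ)$ is then a manifold of dimension $m-1\ge1$. Take an arc $\xi$ in it with $\xi(0)=z$ and unit tangent $v_1$. Parametrize it by the coordinate $\tau(z')=v_1\cdot(z'-z)$. Extend $v_1$ to an orthonormal basis $v_1,\dots,v_{d-1}$ of the directions of $H_a$, and put
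\[
\xi_\omega(\tau)=\xi(\tau)+\omega\sum_{p=2}^{d-1}\tau^pv_p .
\]
In this basis, the determinant of the first $d-1$ derivatives at $0$ is a polynomial in $\omega$ whose coefficient of $\omega^{d-2}$ is nonzero. So (ii) holds for all small $\omega\ne0$. Let $\chi$ be a smooth cutoff with small support, equal to one near $z$, and define
\[
f_\omega(z')=f(z')-\chi(z')\big(f(\xi_\omega(\tau(z')))-x^\circ\big).
\]
Then $f_\omega\to f$ in $C^\infty$ as $\omega\to0$, and $f_\omega=x^\circ$ along $\xi_\omega$ near $z$. Hence $f_\omega(z)$ is a twisted state of $f_\omega$ for all small $\omega\neq0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{init}]
For a Lipschitz function $W$, the quantity $D_h(W)$ is Lipschitz in $e$, uniformly in $h$. If $W$ has a corner, we can therefore perturb and rescale its direction so that $a\cdot e=1$. There are then $\kappa>0$ and a sequence $h\to0$ along which $|D_h(W)|\ge2\kappa$.

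For (a), take $W=\psi+\gamma V_0$. Apply Theorem \ref{main} with $\lambda=1$, $\alpha=\alpha_0$, $\varepsilon=\min\{1/24,\kappa/(1+\|Q_0\|)\}$, and a small $h$ from the sequence. If $W$ has no corner, then adding $\omega(\ell_a)_+$ to $Q_0$ creates one for every $\omega\ne0$, by (\ref{axioms}).

For (b), take $W=\psi$. For every weight vector, the greedy backup is a Lipschitz function on $\R^n$ and so is differentiable almost everywhere. By Fubini's theorem, there is a point at which it is differentiable for almost all weight vectors. Translating $x$ acts on the weights by a linear map that preserves Lebesgue measure, so the same holds at $x^\circ$. Thus $D_h(V_0)\to0$ almost surely.

Choose $B$ such that $\|Q_0\|>B$ has probability at most $p/2$, and put $\varepsilon=\min\{1/24,\kappa/(1+B)\}$. For small $h$ in the sequence, $|D_h(V_0)|>\kappa$ also has probability at most $p/2$. Outside these two events, and for the zero network, $|s_0|\ge\kappa$ and (\ref{seed}) holds for all $\rho\le\rho_0\kappa$.
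\end{proof}

\begin{proof}[Proof of Theorem \ref{law}]
The norm of an exact minimizer of (\ref{loss}) is at most the norm of any network that interpolates the labels. The labels have $\|y\|_{\rm Lip}\le C(1+\gamma\|Q_k\|)$, so Lemma \ref{lip} gives
\[
\|\widehat Q_k\|\le CT(1+\gamma\|Q_k\|).
\]
If $CT\gamma<1$, then (\ref{average}) gives $\|Q_k\|\le\max\{\|Q_0\|,\,CT/(1-CT\gamma)\}$ for all $k$. This proves the lower bound.

For the upper bound, apply Theorem \ref{main} with $M=\lambda=\alpha=1$ and $\varepsilon=1/24$. Use the fixed batch $S^+$, the steps $\alpha_k=1$, and $Q_0=\omega(\ell_a)_+$. Then $\|Q_0\|=\omega$ and $|s_0|\ge\gamma\omega/2-C_\psi$, so (\ref{seed}) holds for large $\omega$. Since $|S^+|\le C/\gamma$, no discount factor $\gamma\ge C/T$ is safe for $T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{safe}]
For (a), the function $V_k\circ f$ is the network obtained from $Q_k$ by replacing each $w_i$ with $\Phi^\top w_i$. Hence $\|\widehat Q_k\|\le C+\gamma\|\Phi\|_2\|Q_k\|$, and the iterates are bounded if $\gamma\|\Phi\|_2<1$.

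For (b), the map $Q\mapsto V_Q$ is bounded from $H^p(Z)$ to $H^p(X)$. By the rank assumption, $f$ maps Lebesgue measure on $Z$ to a measure with bounded density. By the chain rule, $Q\mapsto V_Q\circ f$ is therefore a bounded linear operator on $H^p(Z)$, of norm at most $C$, say. On any batch, the ridge regression fit to the values of $g\in H^p(Z)$ is linear in $g$ and has norm at most $\|g\|_{H^p}$. If $\gamma C<1$, the map $Q_k\mapsto\widehat Q_k$ is thus a contraction. Each episode multiplies the distance to its fixed point by at most $1-\alpha_k(1-\gamma C)$.
\end{proof}

\section{Conclusions}
Convex optimization removes the training error from two-layer $Q$-learning, but it does not make the iteration stable. A nonlinear plant bends a crease of the value function, and the optimal network replaces the bent crease by many straight ones. On suitable data these meet at the original crease and reinforce it. For a generic system with at least two states and two inputs, the critical discount factor is therefore of order $1/T$, which is as small as it can be for any Lipschitz system.

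Three cases remain open: systems with a single state or a single input, which include the scalar example of \cite{gattami}; linear systems with the greedy backup; and batches drawn independently from a smooth density. For a guarantee on arbitrary replay data, the iteration itself has to change, for instance to an averaging scheme \cite{gordon} or to a convex program that imposes the Bellman inequality directly \cite{lu}.

\end{document}
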